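\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{assumption}{\textbf{Assumption}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Vr}{V_{\mathrm{Rel}}}
\newcommand{\Vp}{V_{\mathrm{Pri}}}
\newcommand{\hg}{\hat g}
\newcommand{\hs}{\hat s}
\newcommand{\ha}{\hat a}
\newcommand{\hr}{\hat r}
\allowdisplaybreaks

\title{\bf Decoupling Contextual Restless Bandits: The Sharp\\ Relaxation Gap When Contexts Affect Only Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a contextual restless bandit, all arms are exposed to the same random context. They therefore do not average out, and the relaxation that enforces the budget only in expectation, for each time and context, can be loose however many arms there are. This paper determines how loose it is when the context affects the nonnegative rewards but not the transitions. For horizon $T$, context mixing time $L\le T^{1/5}$ and a fixed budget $C\ge3+\ln T$, the worst-case ratio of the relaxed value to the optimum, over arbitrary heterogeneous arms, is $\Theta(L\ln T/\ln(L\ln T))$. A polynomial-time policy attains it. For independent contexts and context-free passive rewards, the ratio is $(1+o(1))\ln T/\ln\ln T$. The main tool is an online coupling under which a group of arms profits from the common context while evolving exactly independently.

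We also treat fatigue models, where the context acts only on selected arms and resting never hurts. There, polynomial-time policies earn a fraction $\Omega(1/L)$ of the relaxed value for any horizon and budget. With independent contexts they earn $0.468$, and also $1-\frac12\sqrt{2\kappa+1/C}$ if a selection alters a transition with probability at most $\kappa$.
\end{abstract}

\section{Introduction}

Restless bandits \cite{whittle} model the repeated allocation of a budget among arms that evolve as Markov decision processes. The standard approach enforces the budget only in expectation and solves one small problem per arm. It succeeds in large systems because the fluctuations of independent arms cancel \cite{weber,hong}. Motivated by demand response (DR), Chen and Hou \cite{chen} introduced \emph{contextual restless bandits} (CRB), in which a global Markov context, such as temperature or price, acts on all arms. They relax the budget context by context and derive an index policy. They also bound the relaxation gap by $O(\sqrt N)$ for $N$ identical arms with a \emph{periodic} context and a stationary start. Their simulations use random contexts, for which they give no guarantee.

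A random context synchronizes the arms. Users who are called on the same hot day recover together and later compete for the same budget. Brown and Zhang \cite{brown} show that, under a shared signal, the Lagrangian relaxation need not be asymptotically optimal. They restore optimality with a dynamic program over the whole distribution of arm states. Tang et al.\ \cite{tang} show that an index policy can lose a constant factor when it also chooses the per-context budgets. For reusable servers, Gurushankar \cite{lag} obtains asymptotic optimality by letting many independent contexts arrive in each step. These works leave a basic question open: with one shared random context, how much of the relaxed value can be collected? Serving a random set of $C$ arms collects a fraction $C/N$, which says little when 200 users are selected from a million.

Constant factors are known for particular arms that are either available or unavailable. Examples are online matching \cite{ppsw,bdm}, reusable resources \cite{dickerson} and contextual blocking bandits \cite{basu}. Braun et al.\ \cite{braun} identify the positive correlation caused by a shared arrival as the main obstacle in capacitated matching. For general arms, we know of no earlier guarantee that is independent of both $C/N$ and the number of contexts.

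\emph{Contributions.} The results of this paper are as follows.
\begin{itemize}
\item[1)] For arbitrary arms with context-free transitions and a budget $C\ge3+\ln T$, we give a polynomial-time policy whose guarantee depends only on the horizon $T$ and the context mixing time $L$. For $L\le T^{1/5}$ we prove a matching relaxation gap. For independent contexts and context-free passive rewards, the leading constants also match (Theorem~\ref{thm:main}).
\item[2)] For fatigue models, where active transitions may depend on the context, we obtain guarantees that are free of the horizon (Theorem~\ref{thm:fatigue}). With independent contexts, slow fatigue and a large budget, the policy is asymptotically optimal. No mixing or attractor condition on the arms is needed.
\item[3)] We construct \emph{decouplings} (Lemmas~\ref{lem:ind} and~\ref{lem:markov}). Each arm acts on a virtual context, which often equals the true one when this matters for reward. Yet the states and actions of the arms in a group are exactly independent, so correlation cannot build up over time.
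\end{itemize}
Some structural assumption is needed: otherwise the gap is polynomial in $T$ even for independent contexts (Proposition~\ref{prop}).

Several ingredients come from earlier work. Steering real arms by virtual ones is the idea of \cite{hong}, and accepting the most valuable proposal follows \cite{bdm}. The exponential clocks in Algorithm~\ref{alg:ind} adapt ideas from contention resolution \cite{lee} and the Poisson matching lemma \cite{li}. The factor $\ln T/\ln\ln T$ is the familiar congestion of independent rounding \cite{rt}. The new step is to obtain that independence from a single shared Markov context.

Section~\ref{sec:problem} states the model, Section~\ref{sec:design} builds the policies, and Section~\ref{sec:analysis} analyzes them. Section~\ref{sec:worst} gives the worst-case instances, and Section~\ref{sec:conclusion} concludes.

\emph{Notations.} We write $[n]=\{1,\dots,n\}$ and $\I(\cdot)$ for an indicator. Measures on contexts are row vectors, compared entrywise. Running times count real arithmetic, exponentials and uniform sampling as unit operations.

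\section{Problem Formulation}\label{sec:problem}

\subsection{Contextual Restless Bandits}

Time runs over $t\in[T]$. The context $g_t$ is a Markov chain on a finite set $\mathcal G$ and is unaffected by the arms. It has marginals $\mu_t$, one-step kernels $G_t$, and kernels $G_{u\to t}$ from time $u$ to time $t$. Contexts with $\mu_t(g)=0$ are ignored at time $t$.

Arm $i\in[N]$ has a state $s_{i,t}$ in a finite set, with $s_{i,1}$ given. After observing the context and the states, the decision-maker chooses actions $a_{i,t}\in\{0,1\}$. Arm $i$ earns $R_{i,t}(g_t,s_{i,t},a_{i,t})\ge0$ and moves according to $P_{i,t}(\cdot|g_t,s_{i,t},a_{i,t})$, using fresh independent randomness. All data are known. For an integer budget $C\ge1$, the problem is
\begin{align}
(\textbf{Primal}):\quad \Vp=\max\ &\E\sum_{t,i}R_{i,t}(g_t,s_{i,t},a_{i,t})\nonumber\\
\text{s.t. }&\sum_i a_{i,t}\le C,\quad t\in[T].
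\end{align}

The context has \emph{mixing time} $L\in[T]$ if
\begin{equation}\label{eq:mix}
\tfrac12\mu_t\le G_{u\to t}(g,\cdot)\le2\mu_t\quad\text{for all $g$ and }t-u\ge L.
\end{equation}
The value $L=T$ always qualifies. The contexts are \emph{independent} if $g_1,\dots,g_T$ are independent, and then $L=1$. This covers i.i.d.\ contexts and periodic contexts with a known phase.

Each result below says which of the following assumptions it uses.

\begin{assumption}\label{as:free}
The kernels $P_{i,t}(\cdot|g,s,a)$ do not depend on $g$.
\end{assumption}

\begin{assumption}\label{as:passive}
The passive rewards $R_{i,t}(g,s,0)$ and passive kernels $P_{i,t}(\cdot|g,s,0)$ do not depend on $g$.
\end{assumption}

\begin{assumption}\label{as:rest}
Each arm has a given preorder $\succeq$ on its states. For all $t,g,a$ and $s\succeq s'$,
\begin{gather*}
R_{i,t}(g,s,a)\ge R_{i,t}(g,s',a),\\
P_{i,t}(\cdot|g,s,a)\succeq P_{i,t}(\cdot|g,s',a),\\
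P_{i,t}(\cdot|g,s,0)\succeq P_{i,t}(\cdot|g,s,1).
\end{gather*}
For distributions, $\succeq$ means that some coupling makes the first coordinate dominate the second.
\end{assumption}

\subsection{Application to Demand Response}

Let an arm be a user, its state a fatigue level, and its reward the expected load reduction when signaled. Assumption~\ref{as:free} holds if weather and prices change this reduction, while fatigue depends only on past signals and private randomness. The reward may depend on fatigue in any way. Assumptions~\ref{as:passive} and~\ref{as:rest} instead allow a signal to be more tiring on a hot day. They require that recovery be context-free and that a more rested user be better now and later.

Discount factors can be absorbed into $R_{i,t}$. Truncating an infinite horizon with discount $\beta$ at time $T$ loses at most $\beta^TN\max R/(1-\beta)$.

Budgets that vary with the context within $[C_{\min},C_{\max}]$ cost an extra factor $C_{\min}/C_{\max}$. To see this, take $C=C_{\min}$ and mix a relaxed solution with the all-passive policy.

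\section{Policy Design via Decoupling}\label{sec:design}

\subsection{Relaxed Problem and Virtual Arms}

Let $x_{i,t}(g,s,a)\ge0$ stand for the probability of $(g_t,s_{i,t},a_{i,t})=(g,s,a)$. Consider the linear program
\begin{align}
&(\textbf{Relaxed}):\quad \Vr=\max\sum_{i,t,g,s,a}x_{i,t}(g,s,a)R_{i,t}(g,s,a)\nonumber\\
&\text{s.t. }\sum_a x_{i,1}(g,s,a)=\mu_1(g)\I(s=s_{i,1}),\nonumber\\
&\quad\sum_{a}x_{i,t+1}(g',s',a)\nonumber\\
&\qquad=\sum_{g,s,a}x_{i,t}(g,s,a)G_t(g,g')P_{i,t}(s'|g,s,a),\nonumber\\
&\quad\sum_{i,s}x_{i,t}(g,s,1)\le C\mu_t(g).\label{eq:lp}
\end{align}
This is the relaxation of \cite{chen} with its budget constraint imposed separately at each time. Every feasible policy gives a feasible $x$, so $\Vr\ge\Vp$. Fix an optimal $x$ and set $\rho_{i,t}(g,s)=x_{i,t}(g,s,1)/\sum_ax_{i,t}(g,s,a)$, with $0/0=0$.

For a \emph{load} $B\in(0,C]$, the \emph{reference system} consists of mutually independent virtual arms. Arm $i$ is a \emph{member} with probability $B/C$. It has a private copy $\hg_{i,t}$ of the context chain, a state $\hs_{i,t}$ started at $s_{i,1}$, and independent uniform variables $W_{i,t}\in[0,1)$. A member \emph{requests} the set
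\[
A_{i,t}=\{g:W_{i,t}<\rho_{i,t}(g,\hs_{i,t})\}.
\]
It takes the action $\ha_{i,t}=\I(\hg_{i,t}\in A_{i,t})$, earns $\hr_{i,t}=R_{i,t}(\hg_{i,t},\hs_{i,t},\ha_{i,t})$, and moves by $P_{i,t}(\cdot|\hg_{i,t},\hs_{i,t},\ha_{i,t})$. A nonmember requests nothing and earns nothing.

By the flow constraints, a member's triple $(\hg_{i,t},\hs_{i,t},\ha_{i,t})$ has law $x_{i,t}$. Hence
\begin{equation}\label{eq:load}
\sum_i\Pp(\ha_{i,t}=1|\hg_{i,t}=g)\le B,\qquad \E\sum_{i,t}\hr_{i,t}=\frac BC\Vr.
\end{equation}
The \emph{history} $O_{i,t}$ consists of the membership of arm $i$ and its variables $\hs,W,\ha$ up to time $t$. It omits the virtual contexts. We write $O^-_{i,t}$ for the same history without $\ha_{i,t}$.

A \emph{decoupling} is an online simulation of this system that may read the true contexts when it draws the virtual ones. At time $t$ it may name one \emph{matched} arm $J_t$, which must have $\hg_{J_t,t}=g_t$. The defining requirement is:
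\begin{itemize}
\item[(D)] For every $t$, the tuple $(O_{i,t},\hg_{i,t})_{i\in[N]}$ has the same law as in the reference system.
\end{itemize}

\subsection{Decoupling Independent Contexts}

Fix $t$ and drop it from the notation. For each $g$, rank the arms that request $g$ by decreasing $R_j(g,\hs_j,1)$, breaking ties by index. Let $U_j(g)=(r-1,r]$ if arm $j$ has rank $r$, and let $U_j(g)=\emptyset$ if it does not request $g$. For $\tau>0$, define
\begin{align*}
\phi_j(\tau)&=\sum_g\mu(g)\I(\tau\in U_j(g)),\quad F_j(\tau)=\int_0^\tau\phi_j(u)\,du,\\
\sigma_j(\tau,g)&=1-\int_0^\tau\I(u\in U_j(g))e^{-F_j(u)}du,\\
\nu_j^\tau(g)&=\mu(g)e^{F_j(\tau)}\sigma_j(\tau,g).
\end{align*}
Each $U_j(g)$ has length at most one, so $\sigma_j\ge0$. Also $\sum_g\mu(g)\sigma_j(\tau,g)=e^{-F_j(\tau)}$. Thus $\nu_j^\tau$ is a probability distribution.

\begin{algorithm}[h]
\caption{One Step with Independent Contexts.}\label{alg:ind}
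\begin{algorithmic}[1]
\STATE Draw an independent $\tau\sim\mathrm{Exp}(1)$.
\STATE If $\tau\in U_j(g_t)$ for some $j$, set $J_t=j$ and $\hg_j=g_t$.
\STATE Draw $\hg_l\sim\nu_l^\tau$ independently for every unmatched $l$.
\end{algorithmic}
\end{algorithm}

\subsection{Decoupling Markov Contexts}

A Markov context cannot be handed to a new arm at every step, because an arm's history carries information about its virtual context. We match an arm when it starts to acquire such information and keep it matched until the information has faded.

Let $b_{i,t}$ and $b^+_{i,t}$ be the laws of $\hg_{i,t}$ given $O^-_{i,t}$ and $O_{i,t}$ in the reference system. Both are computed by Bayes' rule. Put $p_{i,t}=b_{i,t}(A_{i,t})$. Divide time into blocks $I_1,I_2,\dots$ of length $L$, the last possibly shorter, and let $I_k=\emptyset$ for $k\le0$. For $t\in I_k$ we use the following terms.
\begin{itemize}
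\item Arm $i$ has an \emph{alarm} at $t$ if $\ha_{i,t}=1$ or $\sum_{u\in I_k,u\le t}p_{i,u}>1/2$.
\item It is \emph{hot} at $t$ if it has an alarm at some $u\le t$ in $I_{k-1}\cup I_k$, and \emph{cold} otherwise. All arms are cold at time $0$.
\item A \emph{spell} is a maximal interval of hot times. The arm \emph{fires} at the first time of a spell.
\end{itemize}
An arm fires only at an alarm, and at most once per block. Given $O^-_{i,t}$, whether it fires depends only on $\hg_{i,t}$. Let $f_{i,t}$ be the restriction of $b_{i,t}$ to the values that make it fire, and let $\pi_{i,t}$ be the mass of $f_{i,t}$.

Toss independent fair coins $\xi_k$ for $k\ge1$, and set $\xi_0=0$. A spell is \emph{marked} if it starts in a block whose coin is $1$. Block $k$ is \emph{open} if $\xi_k=1$, $\xi_{k-1}=0$, and no marked spell contains the last time of $I_{k-2}$. The \emph{listening times} are the times of an open block up to and including its first firing, or all its times if no arm fires.

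While listening, the algorithm maintains a law $q_t$ for the true context. At the first time $t$ of an open block $k$, it sets $q_t=G_{u\to t}(g_u,\cdot)$, where $u$ is the last time of $I_{k-2}$. If $k\le2$, it sets $q_t=\mu_t$.

Let $\theta=1/20$. Call $g$ \emph{safe} if $\theta\sum_jf_{j,t}(g)\le q_t(g)$, and put
\[
w_j(g)=\theta f_{j,t}(g)\,\I(g\text{ is safe})\prod_{l\ne j}(1-\pi_{l,t}).
\]
Then $\sum_jw_j\le q_t$.

\begin{algorithm}[h]
\caption{One Step with Markov Contexts.}\label{alg:markov}
\begin{algorithmic}[1]
\IF{$t$ is a listening time}
\STATE Set $J_t=j$ with probability $w_j(g_t)/q_t(g_t)$. Match no arm with the remaining probability.
\STATE If $J_t=j$, set $\hg_{j,t}=g_t$. Draw each other $\hg_{l,t}$ independently from $b_{l,t}$ conditioned on not firing.
\STATE If no arm is matched, sample from $\bigotimes_lb_{l,t}$ until a draw is accepted. Reject a draw with probability $\theta$ if exactly one arm fires and its context is safe. Accept all other draws.
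\STATE If no arm fires, set $q_{t+1}\propto(q_t-\sum_jw_j)G_t$.
\ELSE
\STATE If $J_{t-1}$ exists and was hot at $t-1$, set $J_t=J_{t-1}$ and $\hg_{J_t,t}=g_t$.
\STATE Draw each unmatched $\hg_{l,t}$ independently from $G_{t-1}(\hg_{l,t-1},\cdot)$, or from $\mu_1$ if $t=1$.
\ENDIF
\end{algorithmic}
\end{algorithm}

\subsection{Policies for the Primal Problem}

Form $m$ disjoint groups, where $mB\le C$. Independently across arms, each arm joins any given group with probability $B/C$. Arms outside all groups stay passive. Each group runs its own decoupling, with its arms as the members. We use three rules for the real actions.

\emph{Follow} (Assumption~\ref{as:free}). Fix an integer $K$ with $B\le K\le C$, and take $m=\lfloor C/K\rfloor$. Real arms copy the virtual actions, and the observed real transitions serve as the virtual ones. As soon as a group would activate more than $K$ arms, it turns passive forever. For the analysis, its simulation continues with simulated transitions.

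\emph{Skip} (Assumptions~\ref{as:passive} and~\ref{as:rest}). Take $B\le1$ and $m=C$. Each group selects only its matched arm, and only if that arm is virtually active. The rule maintains $s_{i,t}\succeq\hs_{i,t}$, as follows.

A selected arm has the same context and action as its virtual arm, and an unselected arm uses the context-free passive kernel. In both cases, Assumption~\ref{as:rest} implies that the real next-state law dominates the virtual one. Compute a monotone coupling by a small linear program, and draw the virtual next state from it given the real next state.

\emph{Rank} (Assumptions~\ref{as:passive} and~\ref{as:rest}, independent contexts). Use one group containing all arms, so $B=C$, and replace the decoupling by the following step. Let $A^*_i$ be the set of contexts for which arm $i$ is among the $C$ highest-ranked requesters. If $g_t\in A_i^*$, select arm $i$ and set $\hg_{i,t}=g_t$. Otherwise, draw $\hg_{i,t}$ independently from $\mu_t$ conditioned on the complement of $A_i^*$. States are maintained as in Skip.

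Every rule selects at most $C$ arms per step and runs in expected polynomial time. Given the entire past, the virtual transitions are independent and have their prescribed laws. Each group can therefore be analyzed as a stand-alone simulation. Different groups are dependent, but we only add their expected rewards.

\section{Performance Analysis}\label{sec:analysis}

We first establish the two decouplings.

\begin{lemma}\label{lem:ind}
For independent contexts, Algorithm~\ref{alg:ind} is a decoupling, and a matched arm is virtually active. With $\hr_{J_t,t}=0$ when no arm is matched,
\[
\E\hr_{J_t,t}\ge\gamma(B)\,\E\sum_i\hr_{i,t}\ha_{i,t},\quad
\gamma(B)=\frac{1-e^{-(1-1/e)B}}B.
\]
\end{lemma}

\noindent\textit{Proof}. Condition on the past and on the request sets. For each $g$, the intervals $U_j(g)$ are disjoint. Given $\tau$, no arm is therefore matched with probability $\phi_0(\tau)=1-\sum_j\phi_j(\tau)$. Put $F_0(\tau)=\tau-\sum_jF_j(\tau)$, which tends to infinity with $\tau$. The probability that the virtual contexts equal $(z_l)_l$ is
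\begin{align*}
&\int_0^\infty e^{-\tau}\Big[\phi_0(\tau)\prod_l\nu_l^\tau(z_l)\\
&\qquad+\sum_j\mu(z_j)\I(\tau\in U_j(z_j))\prod_{l\ne j}\nu_l^\tau(z_l)\Big]d\tau\\
&=-\prod_l\mu(z_l)\int_0^\infty\frac{d}{d\tau}\Big[e^{-F_0(\tau)}\prod_l\sigma_l(\tau,z_l)\Big]d\tau\\
&=\prod_l\mu(z_l).
\end{align*}
So the virtual contexts are i.i.d.\ given the past, which proves (D). A matched arm requests $g_t$, so it is virtually active.

Fix $g$ and $v\ge0$, and let
\begin{equation}\label{eq:D}
D=\sum_i\I\big(g\in A_{i,t},\ R_{i,t}(g,\hs_{i,t},1)>v\big).
\end{equation}
Given $g_t=g$, the matched reward exceeds $v$ exactly when $\tau\le D$. The summands of $D$ are independent, and $d=\E D\le B$ by \eqref{eq:load}. This event therefore has probability
\[
1-\E e^{-D}\ge1-e^{-(1-1/e)d}\ge\gamma(B)d,
\]
where the last step uses concavity. Integrate over $v$ and average over $g\sim\mu_t$. \qed

\begin{lemma}\label{lem:markov}
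Suppose that the passive kernels are context-free, that \eqref{eq:mix} holds, and that $B=1/(50L)$. Then Algorithm~\ref{alg:markov} is a decoupling. If $Y$ is a nonnegative function of $(\hg_{i,t},\hs_{i,t},\ha_{i,t})$, then
\[
\E[Y\I(i\text{ hot at }t,\ J_t=i)]\ge\tfrac1{320}\E[Y\I(i\text{ hot at }t)].
\]
Moreover, $b^+_{i,t}\le8\mu_t$ whenever arm $i$ is cold at $t$.
\end{lemma}

The proof is in Appendix~\ref{app:markov}. We can now state the main result.

\begin{theorem}\label{thm:main}
Let $T\ge32$ and $\Gamma=L\ln T/\ln(L\ln T)$. There are absolute constants $c_1,c_2>0$ for which the following hold.
\begin{itemize}
\item[(i)] Under Assumption~\ref{as:free}, with mixing time $L$ and $C\ge3+\ln T$, a polynomial-time policy earns at least $c_1\Vr/\Gamma$.
\item[(ii)] If in addition Assumption~\ref{as:passive} holds and the contexts are independent, a polynomial-time policy earns at least $(1-o(1))\frac{\ln\ln T}{\ln T}\Vr$.
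\item[(iii)] For every $C$ and every $L\le T^{1/5}$, some instance with mixing time $L$ satisfies Assumptions~\ref{as:free} and~\ref{as:passive} and has $0<\Vp\le c_2\Vr/\Gamma$. For $L=1$, its contexts are independent and $\Vp\le(1+o(1))\frac{\ln\ln T}{\ln T}\Vr$.
\end{itemize}
The terms $o(1)$ depend only on $T$ and vanish as $T\to\infty$.
\end{theorem}

\noindent\textit{Proof}. Part (iii) is proved in Section~\ref{sec:worst}. For (i) and (ii), use Follow and fix a group.

Let $\Omega_t$ be the event that more than $K$ virtual arms are active at some time up to $t$. On this event, at least $K$ arms other than $i$ are active simultaneously. In the reference system those arms are independent of each other and of arm $i$, and at each time their activation probabilities sum to at most $B$. By (D) and a union bound,
\begin{equation}\label{eq:over}
\E[Y\I(\Omega_t)]\le\delta\,\E Y,\qquad\delta=TB^K/K!,
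\end{equation}
for every nonnegative function $Y$ of $(O_{i,t},\hg_{i,t})$. Outside $\Omega_t$, member $i$ really earns $R_{i,t}(g_t,\hs_{i,t},\ha_{i,t})$.

(i) Take $B=1/(50L)$ and the least $K\ge1$ with $\delta\le1/640$. Since $\delta\le T50^{-K}$, we have $K\le3+\ln T\le C$.

Next, put $y=L\ln T$ and $K_0=\lceil6\ln T/\ln y\rceil$. Then $LK_0\ge y/\ln y\ge\sqrt y$, so
\[
TB^{K_0}/K_0!\le T(LK_0)^{-K_0}\le T^{-2}\le1/640.
\]
Since $y\le T^2$, it follows that $K\le K_0\le8\ln T/\ln y$.

Split the expected virtual reward as $(B/C)\Vr=V_{\rm hot}+V_{\rm cold}$, according to whether the arm is hot when it earns the reward. The group tosses a fair coin.

On heads it runs Algorithm~\ref{alg:markov}. By Lemma~\ref{lem:markov} and \eqref{eq:over}, it earns at least $(1/320-\delta)V_{\rm hot}$.

On tails it runs the reference system and ignores the true context. Then $g_t\sim\mu_t$ is independent of the histories. At a cold time we have $\mu_t\ge b^+_{i,t}/8$. Given the histories, the expected real reward outside $\Omega_t$ is thus at least one eighth of the virtual one. So the group earns at least $(1-\delta)V_{\rm cold}/8$.

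In total, each group earns at least $B\Vr/(1280C)$. There are at least $C/(2K)$ groups, so the policy earns at least $\Vr/(128000LK)$. The bound on $K$ gives (i).

(ii) We may assume that $T$ is large. Take $B=\ln\ln T$ and the least $K\ge B$ with $\delta\le B^{-2}$. Stirling's formula gives $K=(1+o(1))\ln T/\ln\ln T$. Hence $\lfloor C/K\rfloor=(1-o(1))C/K$.

Run Algorithm~\ref{alg:ind}. Outside $\Omega_t$, the group collects the matched reward and all virtual passive rewards. By Lemma~\ref{lem:ind} and \eqref{eq:over}, it earns at least
\[
(\gamma(B)-B^{-2})(B/C)\Vr=(1-o(1))\Vr/C.
\]
Summing over the groups proves (ii). \qed

Since $\Vr\ge\Vp$, parts (i) and (ii) are also approximation guarantees for the Primal problem. The logarithmic loss arises because one denied activation can ruin an arm. It disappears when resting never hurts.

\begin{theorem}\label{thm:fatigue}
Under Assumptions~\ref{as:passive} and~\ref{as:rest}, for all $N$, $T$ and $C\ge1$, polynomial-time policies earn at least the following fractions of $\Vr$:
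\begin{itemize}
\item[(i)] $1/(16000L)$, for contexts with mixing time $L$;
\item[(ii)] $1-e^{-(1-1/e)}>0.468$, for independent contexts;
\item[(iii)] $1-\frac12\sqrt{2\kappa+1/C}$, for independent contexts, if $\kappa\in[0,1]$ and $P_{i,t}(\cdot|g,s,1)\ge(1-\kappa)P_{i,t}(\cdot|g,s,0)$ entrywise for all $i,t,g,s$.
\end{itemize}
\end{theorem}

\noindent\textit{Proof}. Under Skip, real states dominate virtual ones, and a virtually passive arm is really passive. A group thus collects at least all virtual passive rewards and all matched active rewards.

For (i), apply Lemma~\ref{lem:markov} with $Y=\hr_{i,t}\ha_{i,t}$ for members, noting that an active arm is hot. The $C$ groups together earn at least $B\Vr/320$. For (ii), apply Lemma~\ref{lem:ind} with $B=1$. Part (iii) uses Rank and is proved in Appendix~\ref{app:slow}. \qed

In (iii), the policy is asymptotically optimal as $C\to\infty$ and $\kappa\to0$. The convergence is uniform over horizons, arm models and context distributions. For the special models of \cite{bdm,dickerson,basu}, constants larger than the one in (ii) are known.

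\section{Worst-Case Instances}\label{sec:worst}

\subsection{Sharpness of the Relaxation Gap}

\noindent\textit{Proof of Theorem~\ref{thm:main}(iii)}. Fix $k\ge1$ and put $M=kL$. There are $M^3$ rounds. Each round starts with $k$ \emph{phases} of $L$ steps. It ends with $M^k$ \emph{audit} steps, one for each $w\in[M]^k$.

The context is constant during a phase, uniform on $[M]$, and independent across all phases. At audits it is a fixed symbol. Contexts at least $L$ steps apart are independent, so \eqref{eq:mix} holds.

For each of the $M$ phase steps of a round and each label $z\in[M]$, create $C$ arms. Thus $N=M^2C$. Consider an arm with label $z$ whose step lies in phase $j$.
\begin{itemize}
\item If it is alive and selected at its step, it earns $\I(g_t=z)$. Whatever the context, it is then \emph{enrolled} until the round ends.
\item While enrolled, it must be selected at every audit $w$ with $w_j=z$. Otherwise it dies and never earns again.
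\end{itemize}
There are no other rewards, so Assumptions~\ref{as:free} and~\ref{as:passive} hold.

In the Relaxed problem, let each arm enroll exactly when the context equals its label, and let it attend all its audits. Exactly $C$ arms are active at each phase step. At audit $w$, each phase step contributes $C$ active arms with probability $1/M$, so the expected total is $C$. This solution is feasible, and $\Vr\ge M^4C$.

Now take any feasible policy and any round. Let $w^*$ list the contexts of the phases of that round. Every arm that earned a reward in the round must attend audit $w^*$, and at most $C$ can do so. The reward of the round is therefore at most $C$ plus the number of arms that die in it. Hence $\Vp\le M^3C+N$, and
\[
\Vr/\Vp\ge M^2/(M+1)\ge M/2.
\]

It remains to choose $k$. Take
\[
k=\max\{1,\ \lfloor\ln(T/2)/\ln(L\ln T)\rfloor-3\}.
\]
The construction uses at most $2M^{k+3}$ steps. If $k=1$, this is $2L^4\le T$. If $k>1$, then $M\le L\ln T$, and again $2M^{k+3}\le T$. Fill the remaining steps with zero rewards and a fixed context.

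We have $k=\Omega(\ln T/\ln(L\ln T))$, so $M=\Omega(\Gamma)$. For $L=1$, we have $M=(1-o(1))\ln T/\ln\ln T$. \qed

The ratio does not improve as $C$ and $N$ grow in proportion. The bound on $\Vp$ holds for every context path, so even a perfect forecast would not help.

\subsection{Necessity of Structural Assumptions}

\begin{proposition}\label{prop}
For every $C$, there are instances with independent contexts such that:
\begin{itemize}
\item[(i)] Assumption~\ref{as:rest} holds and $\Vr/\Vp\ge T-1$;
\item[(ii)] Assumption~\ref{as:passive} holds and $\Vr/\Vp=\Omega(\sqrt{T/\ln T})$.
\end{itemize}
\end{proposition}

\noindent\textit{Proof}. (i) Let $M=T-1$ and take $MC$ arms. The first context is uniform on $[M]$, and every arm records it regardless of its action. Later contexts are constant. An arm with record $z$ earns one unit if selected at time $1+z$. Assumption~\ref{as:rest} holds with equality as the preorder, while $\Vr=MC$ and $\Vp=C$.

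(ii) Use $1+\lceil M\ln M\rceil$ rounds of $M$ steps, with i.i.d.\ uniform contexts on $[M]$. Each step of the first round is the \emph{appointment} of $C$ arms. An arm selected at its appointment, at time $t$, receives an appointment at step $g_t$ of the next round. An arm that misses an appointment dies. Only appointments kept in the last round pay, one unit each.

Keeping every appointment is feasible for \eqref{eq:lp}, so $\Vr=MC$. Under any policy, the surviving arms follow $M$ coalescing paths. Two distinct paths merge with probability $1/M$ per round. The expected number of distinct paths in the last round is thus at most $1+M(1-1/M)^{M\ln M}\le2$. Hence $\Vp\le2C$, with $T=\Theta(M^2\ln M)$. \qed

\section{Conclusion}\label{sec:conclusion}

When a shared Markov context affects only rewards and the budget is at least $3+\ln T$, its effect on the relaxation is governed by the horizon and the context mixing time. We determined the order of this dependence for $L\le T^{1/5}$ and attained it in polynomial time. For fatigue models, the same decouplings remove the dependence on the horizon.

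The guarantees concern the policies constructed here, and not the index policy of \cite{chen}. The constants for Markov contexts are not optimized and are too small to be numerically useful. We do not know whether the bounds of Theorem~\ref{thm:fatigue} are tight, or whether a stronger tractable relaxation improves on Theorem~\ref{thm:main}.

\appendices
\section{Proof of Lemma~\ref{lem:markov}}\label{app:markov}

For $t\in I_k$, define the measure
\[
Z_{i,t}=\sum_{u\in I_k,\,u\le t}f_{i,u}G_{u\to t}.
\]
The proof has four steps.

\textit{Step 1): Estimates in the reference system.} Suppose that arm $i$ has no alarm in $I_{k-1}$, and none in $I_k$ before $t\in I_k$. We claim that
\begin{equation}\label{eq:filter}
b_{i,t}\le8\mu_t,\qquad Z_{i,t}\le8\mu_t,
\end{equation}
and that $b^+_{i,t}\le8\mu_t$ if there is no alarm at $t$ either. The hypothesis holds whenever the arm is cold at $t-1$.

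Drop the index $i$. Passive transitions reveal nothing about the context. Hence a passive step $u$ satisfies
\begin{equation}\label{eq:bayes}
(1-p_u)b_u^+=b_u\I(\cdot\notin A_u),\qquad b_{u+1}=b_u^+G_u.
\end{equation}
Over an alarm-free initial part of a block, $\prod_u(1-p_u)\ge1-\sum_up_u\ge1/2$. Let $t'$ be the first time of $I_k$. For $k\ge2$, \eqref{eq:bayes} and \eqref{eq:mix} give
\[
b_{t'}\le2b_{t'-L}G_{t'-L\to t'}\le4\mu_{t'}.
\]
For $k=1$ we have $b_1=\mu_1$. Applying \eqref{eq:bayes} within $I_k$ then proves the bounds on $b_t$ and $b_t^+$.

For $t'\le u\le t$, let $\Lambda_u=\prod_{t'\le v<u}(1-p_v)\ge1/2$. If $u<t$, there is no alarm at $u$, so $f_u\le b_u\I(\cdot\in A_u)$. By \eqref{eq:bayes},
\[
\Lambda_uf_uG_{u\to t}\le\Lambda_ub_uG_{u\to t}-\Lambda_{u+1}b_{u+1}G_{u+1\to t}.
\]
Sum over $u<t$ and add $\Lambda_tf_t\le\Lambda_tb_t$. This gives $Z_t/2\le b_{t'}G_{t'\to t}\le4\mu_t$ and proves the claim.

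We also need two population bounds. By \eqref{eq:load}, $\sum_j\E p_{j,u}\le B$. Markov's inequality then gives $\sum_j\Pp(\sum_{u\in I_k}p_{j,u}>1/2)\le2LB$. Therefore
\begin{equation}\label{eq:alarm}
\sum_j\Pp(j\text{ has an alarm in }I_k)\le3LB.
\end{equation}

Next, $f_{j,u}\le b_{j,u}\I(\cdot\in A_{j,u})$, except when arm $j$ is cold at $u-1$ and its block sum exceeds $1/2$ at $u$. This exception occurs at most once per block, and then $f_{j,u}\le8\mu_u$ by \eqref{eq:filter}. Using \eqref{eq:load} and $\mu_uG_{u\to t}=\mu_t$, we obtain
\begin{equation}\label{eq:Z}
\sum_j\E Z_{j,t}\le(LB+8\cdot2LB)\mu_t=17LB\mu_t.
\end{equation}

\textit{Step 2): Listening times.} Let block $k$ be open. We first show that the simulation does not use the true contexts of $I_{k-1}$. That block has no listening time, because $\xi_{k-1}=0$. An arm matched in it, or carried as matched into $I_k$, would have a marked spell containing the last time of $I_{k-2}$. Openness excludes this.

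At a listening time $t\in I_k$, let $\mathcal H_t$ contain the coins $\xi$, the true contexts up to the end of $I_{k-2}$, and everything the simulation has generated before drawing the virtual contexts at $t$. We claim that $g_t$ has law $q_t$ given $\mathcal H_t$. At the first time of the block, this follows from the previous paragraph and the Markov property. There, \eqref{eq:mix} also gives $q_t\ge\mu_t/2$.

Suppose the claim holds at $t$. For every vector $z$ of contexts, lines 2--3 give
\begin{align}
&\Pp(J_t=j,\ (\hg_{l,t})_l=z\,|\,\mathcal H_t)\nonumber\\
&\quad=\theta\,\I(\text{only $j$ fires},\ z_j\text{ safe})\prod_lb_{l,t}(z_l).\label{eq:select}
\end{align}
Line 4 supplies exactly the rest of the product law. So, given $\mathcal H_t$, the virtual contexts have law $\bigotimes_lb_{l,t}$.

If no arm fires, then no arm was matched. Given that no arm was matched, the draw is independent of $g_t$. The posterior of $g_t$ is thus proportional to $q_t-\sum_jw_j$, which proves the claim at the next listening time of the block.

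Normalizing only increases this measure, so $q_{t+1}\ge(q_t-\theta\sum_jf_{j,t})G_t$. Iterating gives
\[
q_t-\theta\sum_jf_{j,t}\ge\tfrac12\mu_t-\theta\sum_jZ_{j,t}.
\]
Consequently, at a listening time,
\begin{equation}\label{eq:safe}
\sum_jZ_{j,t}(g)\le10\mu_t(g)\quad\Longrightarrow\quad g\text{ is safe}.
\end{equation}

\textit{Step 3): Property (D).} We prove (D) by induction on $t$, jointly with the coins $\xi$. In the reference system, these coins are taken independent of the arms.

The virtual state transitions and the variables $W$ have the same conditional laws in both systems. The histories $O^-_{i,t}$ and the coins determine whether $t$ is a listening time. If it is, Step 2 shows that the virtual contexts have their reference conditional law.

If it is not, then given the entire past they move independently according to $G_{t-1}$, or are i.i.d.\ with law $\mu_1$ when $t=1$. This also holds for the matched arm, since its previous virtual context was $g_{t-1}$ and the true context is exogenous and Markov. Again the law agrees with the reference system, which completes the induction.

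\textit{Step 4): The matching probability.} Fix $u\le t$ with $u\in I_k$. Let $\mathcal E_u$ be the event that a spell of arm $i$ starts at $u$ and contains $t$. Let $\mathcal Q$ be the event that block $k$ is open, no other arm fires in $I_k$ up to time $u$, and
\[
\sum_jZ_{j,u}(\hg_{i,u})\le10\mu_u(\hg_{i,u}).
\]
If arm $i$ fires at $u$ and $\mathcal Q$ holds, then $u$ is a listening time. By \eqref{eq:select} and \eqref{eq:safe}, arm $i$ is then matched with conditional probability $\theta$.

No further listening time occurs during this spell. Listening in $I_k$ has ended, and block $k+1$ is not open because $\xi_k=1$. No later block met by the spell is open, because the spell is marked. So arm $i$ stays matched and follows its reference transition law throughout the spell. Together with Step 3, this gives
\[
\E[Y\I(\mathcal E_u,\ J_t=i)]\ge\theta\,\E_{\rm ref}[Y\I(\mathcal E_u\cap\mathcal Q)].
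\]

In the reference system, condition on a full trajectory of arm $i$ in $\mathcal E_u$, including its virtual contexts. By \eqref{eq:filter}, $Z_{i,u}\le8\mu_u$. Thus $\mathcal Q$ holds if the following three conditions hold.
\begin{itemize}
\item[(a)] We have $\xi_k=1$ and $\xi_{k-1}=0$. If a spell of arm $i$ contains the last time of $I_{k-2}$, the coin of its starting block is $0$.
\item[(b)] No other arm has an alarm in $I_{k-3}\cup\dots\cup I_k$.
\item[(c)] $\sum_{j\ne i}Z_{j,u}(\hg_{i,u})\le2\mu_u(\hg_{i,u})$.
\end{itemize}
Condition (a) fixes at most three distinct coins, so it has probability at least $1/8$. The other arms are independent of arm $i$ and of the coins. By \eqref{eq:alarm}, \eqref{eq:Z} and Markov's inequality, (b) or (c) fails with probability at most $(12+17/2)LB<1/2$.

So $\mathcal Q$ has conditional probability at least $1/16$. The events $\mathcal E_u$ partition the event that arm $i$ is hot at $t$. Summing over $u$ gives the factor $\theta/16=1/320$. \qed

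\section{Proof of Theorem~\ref{thm:fatigue}(iii)}\label{app:slow}

Under Rank, each $\hg_{i,u}$ has law $\mu_u$ given the past and all the request sets. Each virtual arm therefore follows its reference transition law given the whole virtual past, although different arms are dependent.

Fix $t,g,v$, and write the count \eqref{eq:D} as $D=\sum_iY_i$. Then $d=\E D\le C$. When $g_t=g$, at least $\min\{D,C\}$ selected arms earn more than $v$. Virtual passive rewards are collected in full, as under Skip.

Put $\lambda=\sqrt{2\kappa+1/C}<2$. It suffices to show that
\begin{equation}\label{eq:goal}
\E(D-C)^+\le\lambda d/2,
\end{equation}
because we can then integrate over $v$ and average over $g$.

\textit{Step 1): A variance bound without mixing.} The idea, as in revealment inequalities \cite{schramm}, is that each context is seen by few arms. Reveal alternately the variables $(W_{i,u})_i$ and the states $(\hs_{i,u+1})_i$. The conditional expectation of $Y_i$ is a martingale that depends only on the current data of arm $i$. When the $W$'s are revealed, the increments of different arms are conditionally independent.

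Now consider a state transition at time $u$, and condition on everything revealed before it. Let $H_i$ be the new value of the $i$th martingale, which is a function of $\hs_{i,u+1}$. Put $\psi_i(z)=\E[H_i|g_u=z]$.

The function $\psi_i$ is constant outside $A_i^*$, and each context lies in at most $C$ of these sets. So for any $z,z'$, at most $2C$ of the differences $\psi_i(z)-\psi_i(z')$ are nonzero. For independent $z,z'\sim\mu_u$, the Cauchy--Schwarz inequality gives
\[
\Var\sum_i\psi_i=\tfrac12\E\Big[\sum_i(\psi_i(z)-\psi_i(z'))\Big]^2\le2C\sum_i\Var\,\psi_i.
\]

Given $g_u=z$, the next state of arm $i$ has law $(1-\kappa)P^0+\kappa Q_z$. Here $P^0$ is its passive law, and $Q_z$ is a probability distribution. By Jensen's inequality,
\[
\Var\,\psi_i\le\kappa^2\,\E_z\E_{Q_z}(H_i-\E H_i)^2\le\kappa\Var H_i.
\]
The $H_i$ are independent given $g_u$. The law of total variance then yields $\Var\sum_iH_i\le(1+2\kappa C)\sum_i\Var H_i$. Adding the variances of all martingale increments, we obtain
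\[
\Var D\le(1+2\kappa C)\sum_i\Var Y_i\le\lambda^2Cd.
\]

\textit{Step 2): The overflow.} As in Scarf's bound \cite{scarf},
\begin{align*}
2\E(D-C)^+&=\E|D-C|-(C-d)\\
&\le\sqrt{\lambda^2Cd+(C-d)^2}-(C-d).
\end{align*}
Moreover,
\[
(C-d+\lambda d)^2-\lambda^2Cd-(C-d)^2=\lambda(2-\lambda)d(C-d)\ge0.
\]
So the square root is at most $C-d+\lambda d$, which proves \eqref{eq:goal}. \qed

\end{document}
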